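# A Short Consistency Proof for Conservative Offline Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof that the HAMBO estimate of Rothfuss et al. (2023) converges almost surely to the true return of a policy. The proof consists of one backward recursion and one second-moment calculation. It needs no coupling of trajectories, no exponential concentration inequality and no calibration theorem. It recovers the original rate, and it allows unbounded supports and any centered noise of finite variance. The original proof uses a bound on the occupancy ratio that does not follow from its stated hypotheses. We prove the theorem under a weaker condition than that bound, and under support inclusion alone when the reward is bounded. An example shows that support inclusion alone is insufficient for unbounded rewards.

## 1 Introduction

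Before a policy is deployed in a safety-critical system, one would like to certify its performance from logged data. *Conservative offline policy evaluation* asks for such a certificate in the form of a lower bound on the expected return. The HAMBO method of Rothfuss et al. (2023) fits a model of the dynamics and reports the worst return that an adversary can produce within the model's confidence region.

A lower bound is useful only if it tightens as data accumulate. The main theorem of Rothfuss et al. (their Theorem 3.8) asserts that, with Gaussian process (GP) models, the estimate converges almost surely to the true return. Their proof couples true and hallucinated trajectories, imports a self-normalized concentration inequality, and analyzes the posterior variance separately. It passes through ten auxiliary statements.

We replace this argument with two ideas. The first is to study the *worst-case value function* in place of the adversary's trajectories. An adversary may be discontinuous, but this function is an infimum of uniformly Lipschitz functions. A telescoping sum then bounds the evaluation error (Theorem 3.2). The second idea is to put the error of the posterior mean and the average posterior variance into a *single potential*. One log-determinant bounds the drift of both parts, so one stopping argument controls both for all sample sizes. Consistency follows (Theorem 3.3).

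The original statement needs a correction. Its proof infers a bounded ratio of occupancy measures from inclusion of their compact supports. That inference is invalid, and the statement as printed has a counterexample (Proposition 3.4). Theorem 3.3 contains the bounded-ratio statement that the original proof addresses, with its rate. It also contains the printed statement for every bounded reward.

## 2 Problem Setting

States lie in $\mathbb R^d$, actions lie in a subset of $\mathbb R^{d_a}$, and we write $x=(s,a)$. Starting from $s_0\sim p_0$, the system evolves as
$$s_{t+1}=f(x_t)+\epsilon_t .$$
Each $\epsilon_t$ is independent of the past, including $x_t$, and has a fixed centered law with $\nu:=\mathbb E\|\epsilon\|^2<\infty$. The original theorem takes $\epsilon\sim\mathcal N(0,\sigma_\epsilon^2I)$.

Fix an evaluation policy $\pi_e$. For a measurable map $g$, let $\mathbb E_g$ denote expectation when $\pi_e$ acts and $g$ replaces $f$. Put
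$$J_g:=\mathbb E_g\sum_{t=0}^T r(x_t),\qquad J:=J_f .$$
The term $t=0$ does not depend on $g$, so omitting it changes nothing below. We assume that $p_0$ and each $\pi_e(\cdot|s)$ have finite first moments, as they do under the original hypotheses.

The data are the first $n$ transitions $(z_i,s_i')$ of a sequence of i.i.d. trajectories of length $T$, generated by a behavior policy $\pi_b$ and listed in time order. Thus $z_i$ is a state-action pair and $s_i'=f(z_i)+\xi_i$, where $\xi_i$ is the transition noise.

The *occupancy measures* $\rho_e$ and $\rho_b$ are the averages of the laws of $x_0,\dots,x_{T-1}$ under the true dynamics and the policies $\pi_e$ and $\pi_b$. As in Section 2 of Rothfuss et al., *support inclusion* means that the density of $\rho_e$ vanishes wherever that of $\rho_b$ does. We use this only in the form $\rho_e\ll\rho_b$, and we write $w:=d\rho_e/d\rho_b$.

## 3 Consistency via Worst-Case Value Functions

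A statistical model provides a mean $\mu_n$, a vector of standard deviations $\boldsymbol\sigma_n$ and a scale $\beta_n\ge0$. The HAMBO estimate is
$$\tilde J_n:=\inf_\eta J_{\mu_n+\beta_n\eta\boldsymbol\sigma_n},$$
where $\eta$ ranges over measurable maps into $[-1,1]^d$ and the product is taken coordinatewise. We first bound the effect of perturbing the dynamics and then specialize to GP models. The proofs are in Appendix A.

### 3.1 The Value Gap

**Assumption 3.1 (Lipschitz reward and policy).** The reward $r$ is $L_r$-Lipschitz, and $\mathcal W_1(\pi_e(\cdot|s),\pi_e(\cdot|s'))\le L_\pi\|s-s'\|$ for all $s,s'$.

For any Lipschitz constant $L$, write $\bar L:=(1+L_\pi)L$. Let $R:=\sup|r|$, which may be infinite.

**Theorem 3.2 (Value gap).** *Let Assumption 3.1 hold, let $f$ be $L_f$-Lipschitz, and let $\kappa\ge0$ be an $L_\kappa$-Lipschitz function. Every measurable $g$ with $\|g-f\|\le\kappa$ pointwise satisfies*
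$$|J_g-J|\le T\int\min\{2TR,\;C\kappa\}\,d\rho_e,\qquad C:=\bar L_r(1+\bar L_f+\bar L_\kappa)^{T-1}.$$

This contains the finite-sample guarantees of Rothfuss et al. Suppose $\boldsymbol\sigma_n$ is $L_\sigma$-Lipschitz and the model is calibrated, meaning that $|\mu_n-f|\le\beta_n\boldsymbol\sigma_n$ coordinatewise. Then the adversary can choose $f$, and each of its choices lies within $\kappa=2\beta_n\|\boldsymbol\sigma_n\|$ of $f$. Hence
$$0\le J-\tilde J_n\le 2\beta_nT\bar L_r(1+\bar L_f+2\beta_n\bar L_\sigma)^{T-1}\int\|\boldsymbol\sigma_n\|\,d\rho_e .$$
These are their Proposition 3.2 and Theorem 3.5, with a constant smaller by a factor of at least $T$.

### 3.2 Consistency with GP Models

Let $k$ be a kernel with reproducing kernel Hilbert space $\mathcal H_k$ and feature map $\phi(x)=k(x,\cdot)$. Fix $\lambda>0$, and set $K_n=[k(z_i,z_l)]_{i,l\le n}$ and $k_n(x)=[k(x,z_i)]_{i\le n}$. The GP model is
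$$\begin{aligned}\mu_{n,j}(x)&=k_n(x)^\top(K_n+\lambda I)^{-1}[s'_{i,j}]_{i\le n},\\ \sigma_n^2(x)&=k(x,x)-k_n(x)^\top(K_n+\lambda I)^{-1}k_n(x),\end{aligned}\tag{1}$$
and every coordinate of $\boldsymbol\sigma_n$ equals $\sigma_n$. Define the expected information gain
$$\Gamma_n:=\tfrac12\,\mathbb E\log\det(I+K_n/\lambda).$$
It is at most the maximum information capacity $\gamma_n$, in which the expectation is replaced by a supremum over the inputs. Rothfuss et al. assume that $\gamma_n$ is polylogarithmic and, for a confidence level $\delta$, use
$$\lambda=\sigma_\epsilon^2,\qquad \beta_n=B+\sigma_\epsilon\sqrt{2(\gamma_n+1+\log(d/\delta))},\tag{2}$$
where $B$ bounds the norms $\|f_j\|_k$. In their setting, therefore, both $\Gamma_n$ and $\beta_n$ are polylogarithmic.

**Theorem 3.3 (Consistency).** *Let Assumption 3.1 hold. Suppose that $\|f_j\|_k\le B$ for $j=1,\dots,d$, and that $\|\phi(x)-\phi(x')\|_k\le L_k\|x-x'\|$ for all $x,x'$. Suppose also that $\Gamma_n$ and $\beta_n$ are $O(\operatorname{polylog}n)$ and that $\rho_e\ll\rho_b$.*

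*(a) If $W:=\int w(x)^2(1+k(x,x))\,d\rho_b(x)<\infty$, then almost surely*
$$|\tilde J_n-J|=O(n^{-1/2}\operatorname{polylog}n).$$

*(b) If $r$ is bounded, then $\tilde J_n\to J$ almost surely, with no condition on $w$.*

The function $k(x,x)$ is continuous. For compact supports, the condition in (a) is therefore just $w\in L^2(\rho_b)$, which is weaker than the bound on $w$ used in the original proof. With the choice (2), our proof also gives the original high-probability rate $O\big((\gamma_n^{T+1}/n)^{1/2}\big)$.

Dropping compactness matters, because Gaussian noise gives $s_1$ full support and so rules out compactly supported occupancy measures when $T\ge2$. Theorem 3.3 allows Gaussian noise at every horizon. For example, if $\phi$ is Lipschitz and $p$-dimensional and $\rho_b$ has a finite second moment, Jensen's inequality gives $\Gamma_n=O(p\log n)$.

### 3.3 The Coverage Condition

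The conditions in (a) and (b) cannot both be removed.

**Proposition 3.4 (Support inclusion is insufficient).** *There is an instance with Gaussian noise, a Lipschitz reward, state-independent policies, $f=0$, a Lipschitz feature map and $\gamma_n=O(\log^2n)$ for which the following holds. The measures $\rho_e$ and $\rho_b$ are mutually absolutely continuous and have the same compact support, yet with the choice (2), $\tilde J_n$ does not converge to $J$ in probability.*

This instance satisfies every printed hypothesis of the original theorem, and so it necessarily has $T=1$. With bounded symmetric noise, the same construction works at every horizon.

## 4 Related Work

**Hallucinated control.** The only earlier argument for the consistency theorem that we know is that of Rothfuss et al. (2023). It adapts the trajectory comparison of Curi et al. (2020) and relies on the confidence bound of Chowdhury and Gopalan (2017). We keep its division into a value gap and a statistical estimate, and its use of the monotonicity of the posterior variance. Its variance lemmas assume independent inputs, and its error bound holds at a fixed confidence level. Lemma A.1 treats dependence within trajectories and all sample sizes directly.

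**Robust and pessimistic values.** Recursion (3) is the robust Bellman recursion of Iyengar (2005) and Nilim and El Ghaoui (2005). Propagating Lipschitz constants through Bellman recursions is standard (Hinderer, 2005; Asadi et al., 2018), and Wang and Blanchet (2026) study Lipschitz regularity in Wasserstein-robust control. Neufeld and Sester (2023) bound the gap between robust and ordinary values for balls of constant radius, whereas we need a variable radius averaged under $\rho_e$. Our telescoping step is a simulation lemma (Kearns and Singh, 2002), applied to a pessimistic value function as in Jin et al. (2021).

**Change of measure.** For Gaussian noise one can compare transition densities instead (Kakade et al., 2020; Sukhija et al., 2023). Chang et al. (2021), Uehara and Sun (2022) and Zhang et al. (2025) obtain high-probability offline guarantees in this way. That route gives polynomial dependence on the horizon, which ours does not. It requires a regular noise density, control of the size of the returns, and a calibration theorem.

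**Least squares and information gain.** The recursion for the first part of our potential goes back to Lai and Wei (1982). The log-determinant identity is the one used by Srinivas et al. (2010). Charging an episode to a single one of its inputs appears in Fan and Ming (2021) and in Flynn et al. (2026), who also use expected information gain. Our contribution is the combination of these tools into a short proof, together with Theorem 3.3(b) and Proposition 3.4.

## 5 Conclusion

The consistency of HAMBO follows from two facts: the worst-case value function is Lipschitz, and one potential has polylogarithmic total drift. The proof also shows where coverage enters. Support inclusion suffices for bounded rewards, while unbounded rewards in general require a quantitative condition.

## A Proofs and Derivations

### A.1 Proof of Theorem 3.2

Set $V_{T+1}=0$ and, for $t=T,\dots,0$,
$$\begin{aligned}Q_t(x)&:=r(x)+\inf_{\|v\|\le1}\mathbb E\,V_{t+1}\big(f(x)+\kappa(x)v+\epsilon\big),\\ V_t(s)&:=\int Q_t(s,a)\,\pi_e(da|s).\end{aligned}\tag{3}$$
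Expectations and infima preserve a common Lipschitz constant. By Assumption 3.1, averaging over $\pi_e$ multiplies it by at most $1+L_\pi$. Hence
$$\operatorname{Lip}V_t\le\bar L_r+(\bar L_f+\bar L_\kappa)\operatorname{Lip}V_{t+1}.$$
For $t\ge1$ this gives $\operatorname{Lip}V_t\le C$, and (3) gives $|V_t|\le TR$.

For $h\in\{f,g\}$, define
$$\Delta_t^h(x):=r(x)+\mathbb E\,V_{t+1}(h(x)+\epsilon)-Q_t(x).$$
Since $h$ grows at most linearly, all states and actions are integrable, and
$$\mathbb E_h\Delta^h_t(x_t)=\mathbb E_h\big[r(x_t)+V_{t+1}(s_{t+1})-V_t(s_t)\big].$$
Summing over $t$ and using $\Delta^h_T=0$ gives
$$J_h=\mathbb E\,V_0(s_0)+\sum_{t=0}^{T-1}\mathbb E_h\Delta_t^h(x_t).$$
We have $\Delta_t^g\ge0$, because $g(x)$ is one of the points $f(x)+\kappa(x)v$. We have $\Delta_t^f\le\min\{2TR,C\kappa\}$ by the two bounds on $V_{t+1}$. Therefore
$$J-J_g\le T\int\min\{2TR,C\kappa\}\,d\rho_e.$$
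Replacing $r$ by $-r$ gives the same bound for $J_g-J$. ∎

### A.2 Proof of Theorem 3.3

Replacing $(k,\lambda,\beta_n)$ by $(k/\lambda,1,\sqrt\lambda\,\beta_n)$ preserves $\tilde J_n$ and $\Gamma_n$, and changes $B$ and $L_k$ by constant factors. We may therefore take $\lambda=1$.

Let $S_nh:=(h(z_i))_{i\le n}$ for $h\in\mathcal H_k$, so that $K_n=S_nS_n^*$. Put
$$A_n:=I+S_n^*S_n=I+\sum_{i\le n}\phi(z_i)\otimes\phi(z_i),\qquad \|h\|_n^2:=\langle h,A_n^{-1}h\rangle_k .$$
These norms are nonincreasing in $n$, and $\|\cdot\|_0$ is the norm of $\mathcal H_k$. The identity $A_n^{-1}=I-S_n^*(I+K_n)^{-1}S_n$ turns (1) into
$$\sigma_n(x)=\|\phi(x)\|_n,\qquad \mu_{n,j}-f_j=A_n^{-1}M_{n,j},\qquad M_{n,j}:=\sum_{i\le n}\xi_{i,j}\phi(z_i)-f_j .$$
In particular, $\sigma_n$ is $L_k$-Lipschitz and nonincreasing in $n$. By Cauchy–Schwarz, $f$ is $\sqrt d\,BL_k$-Lipschitz and
$$\|\mu_n(x)-f(x)\|\le Z_n\sigma_n(x),\qquad Z_n^2:=\sum_{j=1}^d\|M_{n,j}\|_n^2.\tag{4}$$
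The potential is
$$\Phi_n:=Z_n^2+nu_n,\qquad\text{where}\quad u_n:=\int\ell_n\,d\rho_b,\quad \ell_n:=\frac{\sigma_n^2}{1+\sigma_n^2}.$$

**Lemma A.1 (Growth of the potential).** *For every multiple $N$ of $T$ and every $y>0$,*
$$\mathbb P\Big(\max_{n\le N}\Phi_n>y\Big)\le\frac{dB^2+2(1+\nu)T\,\Gamma_N}{y}.$$

*Proof.* Let $D_n:=\log\det(I+K_n)$, with $D_0=0$. The Sherman–Morrison and Schur complement formulas give
$$\|\phi(z_{n+1})\|_{n+1}^2=\ell_n(z_{n+1})\le\log\big(1+\sigma_n^2(z_{n+1})\big)=D_{n+1}-D_n.\tag{5}$$

Let $\mathcal F_n$ be generated by the first $n$ transitions and $z_{n+1}$. The operator $A_{n+1}$ is $\mathcal F_n$-measurable, while $\xi_{n+1}$ is centered and independent of $\mathcal F_n$. When we expand $Z_{n+1}^2$, the cross terms therefore have conditional mean zero, and
$$\mathbb E[Z_{n+1}^2\mid\mathcal F_n]=\sum_j\|M_{n,j}\|_{n+1}^2+\nu\,\ell_n(z_{n+1})\le Z_n^2+\nu\,\ell_n(z_{n+1}).$$
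All terms are integrable, by induction and $\ell_n\le1$. Since $u_{n+1}\le u_n$, we obtain
$$\mathbb E[\Phi_{n+1}\mid\mathcal F_n]\le\Phi_n+\theta_n,\qquad\theta_n:=\nu\,\ell_n(z_{n+1})+u_n\ge0.\tag{6}$$

Now let $m$ be a multiple of $T$. The inputs $z_{m+1},\dots,z_{m+T}$ form a trajectory independent of $\ell_m$, so
$$\mathbb E\sum_{i=1}^T\ell_m(z_{m+i})=T\,\mathbb Eu_m.$$
Each summand is at most $D_{m+T}-D_m$. Indeed, $D_{m+T}$ does not depend on the order of the inputs, so we may list $z_{m+i}$ first within its trajectory and apply the deterministic inequality (5). As $\ell_n\le\ell_m$ for $n\ge m$,
$$\sum_{n=m}^{m+T-1}\mathbb E\theta_n\le(1+\nu)T\,\mathbb Eu_m\le(1+\nu)T\,\mathbb E[D_{m+T}-D_m].\tag{7}$$

Let $\tau$ be the first $n\le N$ with $\Phi_n>y$, or $N$ if there is none. Summing (6) up to $\tau$ and telescoping (7) gives
$$\mathbb E\Phi_\tau\le\Phi_0+\sum_{n<N}\mathbb E\theta_n\le dB^2+2(1+\nu)T\,\Gamma_N.$$
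Markov's inequality for $\Phi_\tau$ proves the lemma. ∎

**Proof of Theorem 3.3.** Choose $q\ge0$ with $\Gamma_n=O(\log^qn)$. For $N=2^jT$ and $y=j^{q+2}$, the bound in Lemma A.1 is $O(j^{-2})$. By Borel–Cantelli, $\Phi_n=O(\log^{q+2}n)$ almost surely. Fix a data sequence with this property.

By (4), every choice of the adversary lies within $\kappa=(Z_n+\sqrt d\,\beta_n)\sigma_n$ of $f$. Theorem 3.2 gives
$$|\tilde J_n-J|\le T\int\min\{2TR,\;c_n\sigma_n\}\,d\rho_e,\qquad c_n:=c\,(1+Z_n+\beta_n)^T,\tag{8}$$
where $c\ge1$ depends on neither $n$ nor the data. Since $Z_n^2\le\Phi_n$ and $u_n\le\Phi_n/n$,
$$c_n^2u_n=O(n^{-1}\operatorname{polylog}n).\tag{9}$$

(a) We have $\sigma_n^2(x)\le(1+k(x,x))\,\ell_n(x)$. By (8) and Cauchy–Schwarz,
$$|\tilde J_n-J|\le Tc_n\int w\,\sigma_n\,d\rho_b\le Tc_n\sqrt{Wu_n},\tag{10}$$
and (9) gives the claim.

(b) By (9), $c_n^2\ell_n\to0$ in $\rho_b$-measure, and hence in $\rho_e$-measure because $\rho_e\ll\rho_b$. Wherever $c_n^2\ell_n\le\frac12$, we have $\sigma_n^2\le2\ell_n$. Thus $c_n\sigma_n\to0$ in $\rho_e$-measure. As $R<\infty$, the integral in (8) tends to zero by bounded convergence. ∎

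**The rate at a fixed confidence level.** Consider case (a) with the choice (2), and let $n$ be a multiple of $T$. By Lemma A.1, $\Phi_n=O((1+\gamma_n)/\alpha)$ with probability at least $1-\alpha$. For fixed $\alpha$, (10) then gives
$$|\tilde J_n-J|=O\Big(\sqrt{(1+\gamma_n)^{T+1}/n}\Big).$$
On the event that the model is also calibrated, $\sqrt d\,\beta_n$ can replace $Z_n$ in (8). The implied constant is then $O(\alpha^{-1/2})$, as in the original bound.

### A.3 Proof of Proposition 3.4

Take $d=1$, actions in $[0,1]$, $p_0$ uniform on $[0,1]$, $f=0$, $r(s,a)=s$ and $\lambda=1$. Let $T=1$ with standard Gaussian noise, or let $T$ be arbitrary with bounded symmetric noise of variance one.

For $j\ge1$, put $I_j:=(2^{-j},2^{1-j})$ and $\psi_j(a):=\operatorname{dist}(a,\mathbb R\setminus I_j)$, so that $\int\psi_j=4^{-j-1}$. Define
$$k(x,x'):=\sum_{j\ge1}\psi_j(a)\psi_j(a').$$
The feature map is $1$-Lipschitz, since $\sum_j|\psi_j'|\le1$ almost everywhere. Grouping the inputs by interval makes $K_n$ block diagonal with blocks of rank at most one. Hence
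$$\tfrac12\log(1+n/16)\le\gamma_n\le\tfrac12\sum_{j\ge1}\log(1+n4^{-j})=O(\log^2n),$$
where the lower bound comes from placing all actions at $3/4$. In particular $\beta_n\to\infty$, so we can choose increasing integers $n_j\ge1$ with $\beta_{n_j}\ge4^{j+1}$.

Let $\pi_e$ be uniform on $[0,1]$. Let $\pi_b$ spread mass $2^{-j}/n_j$ uniformly over $I_j$ for each $j\ge2$, and the remaining mass uniformly over $I_1$. Since $f=0$, the state marginal is the same under both policies, and it has compact support. The two action laws are mutually absolutely continuous. The occupancy measures therefore have the stated properties.

Both $\mu_n$ and $\sigma_n$ depend only on the action. The adversary $\eta=-1$ is thus optimal, and
$$\tilde J_n-J=T\int_0^1\mu_n\,da-T\beta_n\int_0^1\sigma_n\,da.$$
Fix $j\ge2$ and $n=n_j$. With probability at least $1-2^{-j}\ge3/4$, no observed action lies in $I_j$. In that case $\sigma_n=\psi_j$ on $I_j$, so $\beta_n\int_0^1\sigma_n\,da\ge1$.

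Given the observed actions, $\int_0^1\mu_n\,da$ is a linear combination of independent symmetric noises. It is therefore nonpositive with conditional probability at least $1/2$. Consequently
$$\mathbb P(\tilde J_{n_j}-J\le-1)\ge3/8\qquad\text{for every }j\ge2,$$
which rules out convergence in probability. ∎
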